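# Deterring RANDAO Manipulation in the Presence of Unknown MEV

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ethereum's RANDAO can be manipulated by withholding blocks, and Alpturer, Hope and Weinberg [AHW26] compute a slashing penalty that deters this for a given model of MEV. A protocol designer, however, may know a staker's average reward without knowing its shape. We ask whether a fine calibrated to the average can deter all reward models at once. We study an idealized game with $\ell$ slots per epoch, adversarial stake $\alpha$, and no forks, accidental misses or lookahead across epochs. Rewards are nonnegative and may depend on the proposer schedule or directly on the seed.

For RANDAO the answer is no. The best slashing scheme leaves a worst-case relative gain of exactly $\frac12\sum_{t=1}^{\ell}(2\alpha)^t$, about 75% at $\alpha=0.3$ and $\ell=32$. A small change to the mixing rule, with a large enough fine on one slot, reduces this sum to its last term. We prove that for $\alpha\le1/2$ no unpredictable mixing rule with bounded fines does better, and that for $\alpha\ge1/2$ every such rule leaves a gain of at least 50%. Lastly, for fixed $\alpha<1/2$ and a small fixed tolerance, the least sufficient fine per miss, over all rules, is $\Theta(1/\sqrt\ell)$ times the adversary's honest reward per epoch.

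## 1 Introduction

Proof-of-Stake protocols need randomness to assign proposal rights, and Ethereum draws it from the proposers themselves. A proposer cannot choose its contribution, but it can withhold it. An adversary holding the last $t$ slots of an epoch can therefore choose among $2^t$ future schedules. The value of this choice was computed in [AW24] for the case where all blocks are worth the same.

Recent work [AHW26] shows that the value depends strongly on the form of maximal extractable value (MEV) available to the adversary. It also evaluates two mitigations, longer epochs and fines for missed tail slots, and computes a sufficient fine for each of four reward models.

That fine differs from model to model, and the protocol does not know which model it faces. Two stakers with equal average income can have very different incentives. One may earn a little from every block, while the other waits for a run of slots long enough to manipulate a price oracle. We therefore ask whether a fine that depends only on the *average* honest reward can make honesty nearly optimal for *every* reward model.

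**Our main result determines exactly how much manipulation such fines must leave undeterred, both for RANDAO and, when $\alpha\le1/2$, for the best possible rule for mixing the proposers' reveals.** For fixed $\alpha<1/2$, the first quantity increases with the epoch length and the second decays exponentially. The optimal rule uses no cryptography beyond that of RANDAO.

### 1.1 Overview of Methodology

We measure money in units of $h$, the adversary's expected reward per epoch under honest play.

**Example 1 (Rare Jackpots).** Suppose an epoch pays $1/\delta$ with a small probability $\delta$, and nothing otherwise. Under RANDAO, an adversary with tail $t$ inspects its $2^t$ options before it misses anything. It pays a fine only after seeing a jackpot, so a fixed fine has almost no effect when $\delta$ is small.

**Example 2 (Blind Re-rolls).** Suppose instead that a miss replaces the next epoch with one that the adversary cannot yet see. The discarded epoch is worth at least $0$ and the new one is worth $1$ on average. A fine of $1$ now deters the miss, however large the jackpot is.

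**Example 3 (Spreading the Fine).** Suppose several candidate seeds are published and a later vote selects one. Withholding a candidate matters only if that candidate goes on to win. Withholding votes matters only if they cover the winner's margin. One miss then buys only a fraction of a re-roll, so a smaller fine can suffice.

**Our Methodology.** We design rules in which misses have two possible effects. They either leave the honest seed in place, or void it in favor of a RANDAO run on later slots. For these rules, bounding the gain under all reward models reduces to bounding the cost of voiding.

The main lower bound must handle arbitrary rules. We show that every seed has a unique smallest set of reveals from which it can be guessed. Counting these sets gives an attack at $\alpha=1/2$, and a change of measure transfers the attack to smaller stakes.

**Highlights.** Take $\ell=32$, $\alpha=30\%$, and fines of at most $17h$ per miss. Under RANDAO, a bonus for holding 14 consecutive slots yields a gain of at least 67%, whatever the slashing curve. Under our rule, one such fine on the first slot holds every reward model to at most 3.01%.

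### 1.2 Related Work

**RANDAO Manipulation.** Our game extends those of [AW24, AHW26], which optimize the adversary's policy for a fixed mixing rule and a fixed reward model. We take the worst case over rewards and the best case over rules and fines. The role of $\alpha=1/2$ for RANDAO's tail is known [Edg]. Forking attacks [NTSL25] are outside our model.

**Grinding.** It is standard to bound an adversary's influence by the number of seeds it can try. Gaži, Quader and Russell [GQR25] develop this into min-entropy guarantees for iterated beacons. Our upper bounds use the same kind of counting, but charge the options to a fine whenever they cannot be inspected in advance.

**Penalties and Fallbacks.** Lottery protocols based on deposits require total collateral that grows with the prize [ADMM14, YAGK20]. The idea in Example 2 goes back to Bonneau, Clark and Goldfeder [BCG15], who weigh a Bitcoin block reward against an attacker's expected winnings. In Proof-of-Work a re-roll is automatically blind. With deterministic reveals it is not, and we determine how close one can get. A single leader supplies the seed in Algorand [GHMVZ17], and Bicorn [CATB23] pairs an optimistic path with a fallback. Bicorn and other beacons based on delay functions [BBBF18] or threshold cryptography use tools that our model excludes.

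**Coin Flipping.** Majority voting and the $1/\sqrt\ell$ scale are classical in coin flipping with aborts [Cle86, CI93, KMM19]. Closest to Section 5 is the work of Bentov, Gabizon and Zuckerman [BGZ16]. They show that an adversary who may reset each symbol for free with probability $p$ can bias any extracted bit by $p/12$, and that majority resists an adversary with a limited budget. Our lower bound holds even though misses are visible to the rule and are fined. Our upper bound protects an entire seed against unbounded rewards, which a small statistical bias would not do.

### 1.3 Main Contributions

The following statements refer to the game of Section 2.

- We compute the worst-case gain under RANDAO with the best slashing scheme (Theorem 9).
- We give a rule with worst-case gain at most $\frac12(2\alpha)^\ell$ at fine $2^\ell h$, and explicit guarantees at moderate fines (Theorem 10).
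- We prove that this gain is optimal for $\alpha\le1/2$, and that no design gets below $1/2$ for $\alpha\ge1/2$ (Theorem 11).
- For fixed $\alpha<1/2$ and a small fixed tolerance, we show that a fine of order $h/\sqrt\ell$ per miss is sufficient and necessary (Theorems 13 and 14).
- For $\alpha<1/2$, we show that exponential decay and the $O(h/\sqrt\ell)$ fine each survive lookahead across epochs (Theorem 15).

Our lower bounds for arbitrary rules use lotteries that read the seed. The upper bounds cover these as well as rewards that depend only on the schedule.

### 1.4 Roadmap

Section 2 defines the game and Section 3 gives three tools for bounding its value. Section 4 finds the optimal mixing rule, and Section 5 finds the order of the optimal fine. Section 6 treats lookahead and Section 7 concludes. All proofs appear in the appendix.

## 2 Modeling Mixing Rules

### 2.1 Background

**Epochs.** An epoch has slots $[\ell]=\{1,\dots,\ell\}$. Its *assignment* $E\subseteq[\ell]$ is the set of adversarial slots. Under the distribution $\mathcal E$, each slot belongs to $E$ independently with probability $\alpha\in(0,1)$. We write $\mathsf{tail}(E)$ for the number of consecutive adversarial slots at the end of the epoch.

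**Mixing.** Slot $i$ has an independent uniform *reveal* $x_i\in[0,1]$, which its proposer publishes or withholds. If exactly the slots in $R$ are proposed, the *transcript* $x^R$ has entry $x_i$ for $i\in R$ and $\bot$ elsewhere. A *mixing rule* is a Borel map $F$ from transcripts to a standard Borel space of *seeds*.

We require every rule to be *unpredictable*: $\Pr[F(x^{[\ell]})=y]=0$ for each seed $y$. This excludes, for instance, a schedule fixed in advance. RANDAO is modeled by the identity map, since distinct sets of misses give distinct seeds.

**Rewards.** A *reward model* $\mathcal R$ specifies a distribution of *outcomes* $(E,V)$, where $E\sim\mathcal E$ and $V\ge0$. We normalize $h=\mathbb E[V]=1$. In an epoch with outcome $(E,V)$, the adversary earns $V$ if it misses nothing. Otherwise it earns an amount in $[0,V]$ specified by the model.

The upper limit $V$ reflects that an empty block can stand in for a miss. With that convention, a nonnegative model $\langle\mathsf{propose},\mathsf{next}\rangle$ of [AHW26] has $V$ equal to its non-tail reward plus its largest tail reward. We also allow $V$ to be random given $E$, as for a lottery that reads the seed.

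**Slashing.** A *slashing scheme* $s$ assigns a nonnegative fine to each missed slot, as a function of the whole transcript. It has *magnitude at most* $\kappa$ if no single fine exceeds $\kappa$. All schemes have finite magnitude. The tail slashing of [AHW26] is an example, although our $\kappa$ is measured in units of $h$.

**Modeling Assumptions.** As in [AHW26]:

- (a) Honest proposers always propose, and there are no forks.
- (b) Signatures and hashes are ideal, so distinct seeds have independent outcomes.
- (c) Each epoch determines the next one, and its options are sampled afresh when it begins.

Section 6 relaxes the last part of (c).

### 2.2 Mixing Game

> **Mixing game.** The parameters are $\alpha$, $\ell$, $F$, $s$ and $\mathcal R$.
>
> (a) *Initialization.* Draw the first outcome $(E,V)$ from $\mathcal R$.
>
> (b) *Sampling.* Draw the reveals, and show the adversary $(x_i)_{i\in E}$. Start a fresh oracle that assigns each seed an independent outcome from $\mathcal R$ when it is first queried.
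>
> (c) *Strategic choice.* The slots occur in order. Honest proposers publish their reveals, and the adversary decides whether to publish each of its own. It may make finitely many oracle queries at any time.
>
> (d) *Updates.* The adversary collects its earnings and pays its fines. The oracle's outcome at $F(\text{transcript})$ becomes the new $(E,V)$. Repeat from (b).

**Objective.** The adversary maximizes the limit inferior of its expected net reward per epoch. We write $\mathsf{OPT}$ for the supremum over strategies. Honest play earns $1$.

**Definition 4 (Worst-case improvement).** The worst-case improvement of a design $(F,s)$ is
$$I(F,s)=\sup_{\mathcal R}\,(\mathsf{OPT}-1).$$

This is the improvement measure of [AHW26], maximized over reward models. Raising fines cannot increase $\mathsf{OPT}$, so the designer needs only an upper bound on $h$ to apply our guarantees.

## 3 Bounding the Mixing Game

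### 3.1 Methodology

Upper bounds follow from the usual Bellman inequality for average rewards. Primes denote the next epoch, and $\mathsf{Fine}$ is the total fine paid in the current one.

**Lemma 5.** Let $b\ge0$ be a function of assignments and let $g\in\mathbb R$. Suppose that from every assignment $E$, every one-epoch strategy satisfies
$$\mathbb E[V'+b(E')-\mathsf{Fine}]\le g+b(E).$$
Then $\mathsf{OPT}\le g$.

For lower bounds, call $\mathcal R$ a *$\delta$-jackpot model* if $V=1/\delta$ with probability $\delta$ and $V=0$ otherwise. The jackpot may be correlated with $E$ in any way.

**Lemma 6.** Consider a $\delta$-jackpot model and a scheme of magnitude at most $\kappa$. Suppose that for each assignment $E$ there is a one-epoch strategy that

1. makes at most $q$ queries,
2. misses nothing unless a queried seed is a jackpot, and
3. ends on a jackpot with probability at least $\delta(1-\delta)^q(1+\gamma(E))$, where $0\le\gamma(E)\le q$.

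Then
$$\mathsf{OPT}\ge1+\mathbb E_{E\sim\mathcal E}[\gamma(E)]-\big(2(q+1)^2+\ell\kappa q\big)\delta .$$

### 3.2 Reward Guarantees

Both of our constructions have the following form.

**Definition 7 (Fallback rule).** Split the epoch into a *front* followed by a *reserve* of $m$ slots. The front reveals, published or not, determine a *primary seed*. The front transcript is declared either *certified* or *void*. A certified transcript must determine the primary seed, and a transcript without misses must be certified. The rule outputs the primary seed if the front is certified. Otherwise it outputs the reserve transcript, that is, it runs RANDAO on the reserve.

Let $O$ be the set of adversarial front slots. A function $\psi(O,W)\ge0$ is a *voiding bound* if, for all $W\ge0$, every one-epoch strategy satisfies
$$W\Pr[\text{void}]-\mathbb E[\mathsf{Fine}]\le\psi(O,W).$$
Thus $\psi$ limits the profit from a prize $W$ for voiding the front.

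**Lemma 8.** Consider a fallback rule and a slashing scheme with voiding bound $\psi$. Let $E\sim\mathcal E$ and $T=\min(\mathsf{tail}(E),m)$. If $g\ge1$ satisfies
$$1+\mathbb E\big[\psi(O,g2^T)\big]+g(2\alpha)^m\le g,$$
then $I(F,s)\le g-1$.

## 4 Mixing Rules and Results

### 4.1 Warm-up: RANDAO with Slashing

**Theorem 9.** For all $\alpha$ and $\ell$,
$$\min_s I(\mathsf{RANDAO},s)=\frac12\sum_{t=1}^{\ell}(2\alpha)^t .$$
Moreover, let $1\le w\le\ell$ and $q=2^w$. Every $\delta$-jackpot model and every scheme of magnitude at most $\kappa$ satisfy
$$\mathsf{OPT}-1\ge\frac12\sum_{t=1}^{w}(2\alpha)^t-\big(2(q+1)^2+\ell\kappa q\big)\delta .$$

Neither mitigation studied in [AHW26] therefore removes the worst case, and longer epochs increase it.

The second statement applies to threshold MEV. For $\ell=32$ and $\alpha=0.3$, a run of at least 14 adversarial slots has probability $\delta\le(1+18\cdot0.7)\,0.3^{14}<10^{-6}$. Taking $w=6$ and $\kappa=17$ gives the 67% quoted in the introduction.

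### 4.2 The Gate Rule

> **Gate rule.** If slot 1 is proposed, its reveal is the seed. Otherwise its proposer is fined $\kappa$, and the seed is the RANDAO of slots $2,\dots,\ell$. No other miss is fined.

An adversary can inspect the fallback before paying only if it holds the whole epoch.

**Theorem 10.** The gate rule satisfies the following.

(a) If $\kappa\ge2^\ell$, then $I\le\frac12(2\alpha)^\ell$.

(b) Let $\alpha<1/2$, let $j\ge0$ be an integer, and put
$$\eta=\frac{\alpha^2(2\alpha)^j}{1-2\alpha}+(2\alpha)^{\ell-1}.$$
If $\eta<1$ and $\kappa\ge2^j/(1-\eta)$, then $I\le\eta/(1-\eta)$.

Table 1 evaluates these bounds. For scale, at $\alpha=10\%$ the fine $\kappa=5$ equals 16 of the adversary's average block rewards.

**Table 1.** Worst-case improvement for $\ell=32$. The two middle rows are upper bounds. The other rows are exact up to rounding.

| $\alpha$ | 5% | 10% | 20% | 30% |
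|---|---|---|---|---|
| RANDAO, best slashing | 5.56% | 12.5% | 33.3% | 75.0% |
| Gate, $\kappa=5$ | 0.003% | 0.051% | 1.08% | 8.82% |
| Gate, $\kappa=17$ | 0.00003% | 0.0021% | 0.171% | 3.01% |
| Gate, $\kappa=2^{32}$ | $5\cdot10^{-31}$% | $2\cdot10^{-21}$% | $9\cdot10^{-12}$% | $4\cdot10^{-6}$% |

### 4.3 Optimality

A mixing rule could hold votes, elect a revealer, or react to misses in a way that depends on the revealed values. None of this improves on the gate rule.

**Theorem 11.** For every unpredictable mixing rule $F$ and every slashing scheme $s$ of finite magnitude,
$$I(F,s)\ge\tfrac12\min(1,2\alpha)^\ell .$$
Consequently, for all $\alpha\le1/2$ and all $\ell$,
$$\min_{F,s}I(F,s)=\tfrac12(2\alpha)^\ell .$$

In particular, the optimal worst-case improvement tends to zero as $\ell\to\infty$ if and only if $\alpha<1/2$.

## 5 Slashing Magnitudes

The gate rule places its entire fine on one proposer. We now ask how small the fine for a single miss can be.

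**Definition 12 (Universal slashing threshold).** Let $\kappa^*(\alpha,\ell,\varepsilon)$ be the infimum of all $\kappa$ such that some design of magnitude at most $\kappa$ has $I(F,s)\le\varepsilon$.

### 5.1 The Tournament Rule

For $\ell\ge18$, let $d$ be the largest integer with $3^{d+2}\le\ell/2$. The *sign* of a reveal is $+1$ if it exceeds $1/2$, and $-1$ otherwise.

> **Tournament rule.** Take a complete binary tree of depth $d$.
>
> 1. Each leaf has one slot, whose reveal is a *candidate*.
> 2. An internal node $v$ at depth $j$ has $n_v=3^{d-j}$ votes between its two children. Each vote has three slots of its own and equals the product of their signs. It is *complete* if all three slots are proposed.
> 3. These slots form the front, ordered node by node with deeper nodes first. The remaining slots form the reserve.
> 4. Walk down from the root. At $v$, move to a child that has more than $n_v/2$ complete votes. If the walk reaches a proposed leaf, its candidate is the seed. Otherwise the front is void and the seed is the reserve transcript.
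> 5. Every miss in the front is fined $\kappa$.

The front has at most $\sum_{j=0}^d2^j\cdot3\cdot3^{d-j}<3^{d+2}\le\ell/2$ slots. This is a fallback rule, whose primary seed is the candidate that wins when nothing is missed. Deep nodes can use few votes because they are unlikely to lie on the walk.

**Theorem 13.** For every $\alpha<1/2$ and $\varepsilon>0$ there is a constant $C=C(\alpha,\varepsilon)$ such that, for all sufficiently large $\ell$, the tournament rule with $\kappa=C/\sqrt\ell$ has $I\le\varepsilon$.

### 5.2 A Matching Lower Bound

**Theorem 14.** For all $\alpha$ and $\ell$, every unpredictable rule $F$ and every scheme $s$ of magnitude at most $1/(2\sqrt\ell)$ satisfy $I(F,s)\ge\alpha/20$.

Hence, for fixed $\alpha<1/2$ and $0<\varepsilon<\alpha/20$,
$$\kappa^*(\alpha,\ell,\varepsilon)=\Theta(1/\sqrt\ell)\qquad\text{as }\ell\to\infty .$$
The constants in Theorem 13 are large, and we do not claim an advantage over the gate rule at $\ell=32$.

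## 6 Lookahead

Assumption (c) matters more for the gate rule than for RANDAO. A real adversary who holds the first slot of a prospective epoch can compute its reveal there, and so can see one epoch further.

To model this, we play the game on a tree whose nodes are finite sequences of seeds. Each node carries an independent outcome and independent reveals, as when hashes and signed messages include the earlier seeds. In the *lookahead game*, the adversary may at any time query finitely many nodes, at any depth. A query returns the node's outcome and the adversary's own reveals at that node.

Our lower bounds persist, since the adversary can ignore this power. For the upper bounds, we build each candidate from several reveals.

**Theorem 15.** Fix $\alpha<1/2$. In the lookahead game there are designs with $I\le2^{-\Omega(\ell)}$. Moreover, Theorem 13 holds in this game for a tournament rule with $2d$ slots per leaf.

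The exact optimum in Theorem 11 is claimed only for the game without lookahead.

## 7 Conclusion

Under RANDAO, an adversary sees what a miss will buy before paying for it, so no fine based on average rewards deters all forms of MEV. Below half of the stake, a change to the mixing rule hides this information except with exponentially small probability. In our model, this determines the optimal guarantee exactly and the optimal fine up to a constant factor.

**Future work.** First, accidental misses and forks would let fines fall on honest proposers, and both need to be analyzed before such a rule is deployed. Second, we have not found the exact optimum for $\alpha>1/2$, under lookahead, or when rewards depend only on the assignment. Third, the dependence of $\kappa^*$ on $\varepsilon$ remains open.

## A Proofs for Section 3 (Bounding the Mixing Game)

We use two facts about the oracle.

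- **(F1)** A seed that is a function of the reveals alone has an outcome distributed as $\mathcal R$.
- **(F2)** At the moment an honest reveal is published, almost surely no seed containing it has been queried. Conditional on the play so far, the outcomes of such seeds are distributed as $\mathcal R$.

Fact (F2) holds because the reveal is continuous and independent of the finitely many earlier queries. We write $a_+=\max(a,0)$.

**Proof of Lemma 5.** Sum the inequality over the first $N$ epochs and take expectations. The terms in $b$ telescope, and the earnings in epoch $n$ are at most $V_n$. The expected net reward is therefore at most $1+Ng+\max b$. Divide by $N$. ∎

**Proof of Lemma 6.** Play honestly in jackpot epochs, and use the given strategy in all others. The adversary then earns exactly $V_n$ in epoch $n$. A queried seed is a jackpot with probability at most $q\delta$, so the expected fine per epoch is at most $\ell\kappa q\delta$.

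In any epoch, with probability at least $1-(q+1)\delta$, neither a queried seed nor the honest seed $F(x^{[\ell]})$ is a jackpot. On this event the next epoch is not a jackpot, and its assignment is that of the honest seed. By (F1), the honest seed's assignment has law $\mathcal E$. Since $1+\gamma\le q+1$, for $n\ge2$ we get
$$X_n:=\mathbb E\big[(1+\gamma(E_n))\mathbf 1\{V_n=0\}\big]\ge1+\mathbb E[\gamma]-(q+1)^2\delta .$$
Finally, $\mathbb E[V_{n+1}]\ge(1-\delta)^qX_n\ge X_n-q(q+1)\delta$. Combining the three estimates proves the lemma. ∎

**Proof of Lemma 8.** Fix a reward model. Put $b(E)=\psi(O,g2^T)$ if $T<m$, and $b(E)=g2^m$ if $T=m$. For a seed $y$ with outcome $(E_y,V_y)$, let $U_y=V_y+b(E_y)\ge0$. By hypothesis, this quantity has mean at most $g$ under $\mathcal R$.

Fix the current assignment. Let $y_0$ be the primary seed. If $T<m$, let $\mathcal A$ be the set of $2^T$ reserve transcripts still attainable after the last honest reveal. If $T=m$, let $\mathcal A$ consist of all $2^m$ reserve transcripts. Every strategy satisfies
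$$V'+b(E')\le U_{y_0}+\mathbf 1\{\text{void}\}\sum_{y\in\mathcal A}U_y .$$
By (F1), $\mathbb E[U_{y_0}]\le g$.

If $T=m$, drop the indicator. By (F1), the sum has mean at most $g2^m=b(E)$.

If $T<m$, the front ends before the last honest reveal is published. By (F2), the second term has mean at most $g2^T\Pr[\text{void}]$. Subtracting the expected fine leaves at most $\psi(O,g2^T)=b(E)$.

In both cases the hypothesis of Lemma 5 holds. ∎

## B Proofs for Section 4 (Mixing Rules and Results)

**Proof of Theorem 9.** Write $T=\mathsf{tail}(E)$. Since $\Pr[T\ge t]=\alpha^t$ for $t\le\ell$,
$$\mathbb E\big[2^{\min(T,w)}\big]-1=\sum_{t=1}^w2^{t-1}\alpha^t=\frac12\sum_{t=1}^w(2\alpha)^t .$$

*Lower bound.* Let $t=\min(T,w)$. The adversary proposes until $t$ slots remain and then queries the $2^t$ attainable seeds. It selects a jackpot if there is one, and otherwise continues honestly. It succeeds with probability at least $2^t\delta(1-\delta)^q$. Lemma 6 with $\gamma=2^t-1$ gives the second statement. Taking $w=\ell$ and $\delta\to0$ gives the lower bound in the first.

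*Upper bound.* Fine every miss $2^\ell$, and let $b(E)=2^T-1$. Condition on the play through the last honest reveal, or on the start of the epoch if there is no honest slot. There remain $2^T$ attainable seeds, almost surely all unqueried. Let $y_0$ be the one reached by proposing throughout the tail. Ending elsewhere costs at least $2^\ell\ge b(E')$, so
$$V'+b(E')-\mathsf{Fine}\le b(E_{y_0})+\sum_{y\text{ attainable}}V_y .$$
The right side has mean $\mathbb E[b]+2^T=(1+\mathbb E[b])+b(E)$. Lemma 5 gives $\mathsf{OPT}\le1+\mathbb E[b]$. ∎

**Proof of Theorem 10.** The gate rule is a fallback rule with $m=\ell-1$.

(a) Let $b(E)=2^m\mathbf 1\{E=[\ell]\}$. Define $y_0$ and $\mathcal A$ as in the proof of Lemma 8. Voiding costs at least $2\cdot2^m$, and $b(E')\le2^m$. Hence
$$V'+b(E')-\mathsf{Fine}\le V_{y_0}+b(E_{y_0})+\mathbf 1\{\text{void}\}\Big(\sum_{y\in\mathcal A}V_y-2^m\Big).$$
The first two terms have total mean $g=1+2^m\alpha^\ell$. For the last term there are three cases.

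- If $1\notin E$, it vanishes.
- If $1\in E$ and $E\ne[\ell]$, the reserve has an honest slot. By (F2), its mean is at most $0$.
- If $E=[\ell]$, it is at most $\sum_{y\in\mathcal A}V_y$. By (F1), this has mean $2^m=b(E)$.

Lemma 5 gives $\mathsf{OPT}\le1+\frac12(2\alpha)^\ell$.

(b) A voiding bound is $\psi(O,W)=\mathbf 1\{1\in O\}(W-\kappa)_+$. Put $g=1/(1-\eta)$. Since $O$ and $T$ are independent and $\kappa\ge g2^j$,
$$\mathbb E[\psi(O,g2^T)]\le g\alpha\,\mathbb E(2^T-2^j)_+\le g\alpha\sum_{t>j}2^{t-1}\alpha^t=g\,\frac{\alpha^2(2\alpha)^j}{1-2\alpha}.$$
The left side of the condition in Lemma 8 is thus at most $1+g\eta=g$. ∎

For Theorem 11, fix a rule $F$ and write $Y_R=F(x^R)$. For $D\subseteq[\ell]$, write $x_D=(x_i)_{i\in D}$. The seeds that can be guessed from these reveals form the set
$$\mathcal Y_D=\big\{y:\ \Pr[Y_R=y\mid x_D]>0\text{ for some }R\subseteq[\ell]\big\}.$$
Here conditioning means integrating over the other coordinates. The set $\mathcal Y_D$ depends only on $x_D$. It is countable, being the set of atoms of finitely many distributions. By the Lusin–Novikov theorem it can be enumerated by Borel functions of $x_D$.

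**Lemma 16 (Supports).** Almost surely, for every $y\in\bigcup_D\mathcal Y_D$ the family $\{D:y\in\mathcal Y_D\}$ has a least element $\operatorname{supp}(y)$. Moreover, almost surely $\operatorname{supp}(Y_R)\subseteq R$ for all $R$, and $\operatorname{supp}(Y_{[\ell]})\ne\emptyset$.

*Proof.* Fix $D$ and $D'$, condition on $x_D$, and take $y\in\mathcal Y_D\setminus\mathcal Y_{D\cap D'}$. For every $R$,
$$0=\Pr[Y_R=y\mid x_{D\cap D'}]=\int\Pr[Y_R=y\mid x_{D'}]\,dx_{D'\setminus D}.$$
As $x_{D'\setminus D}$ is independent of $x_D$, almost surely $y\notin\mathcal Y_{D'}$. There are countably many such $y$, so almost surely $\mathcal Y_D\cap\mathcal Y_{D'}\subseteq\mathcal Y_{D\cap D'}$. Each family is therefore closed under intersection and has a least element.

The second claim follows from $Y_R\in\mathcal Y_R$. For the third, $\mathcal Y_\emptyset$ is a fixed countable set, which $Y_{[\ell]}$ avoids almost surely by unpredictability. ∎

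**Proof of Theorem 11.** We use $\delta$-jackpot models in which the jackpot is independent of the assignment.

*The attack.* Given its slots $E$ and its reveals, the adversary knows the countable set
$$\mathcal V_E=\bigcup_{D\subseteq E}\mathcal Y_D=\{y:\operatorname{supp}(y)\subseteq E\},$$
together with the support of each element. At the start of the epoch it queries the list $L$ of the first $q$ elements, or all of them if there are fewer. If exactly one $y\in L$ is a jackpot, it proposes in $\operatorname{supp}(y)$ and misses its other slots. The resulting seed is $Y_{\operatorname{supp}(y)\cup\bar E}$, where $\bar E=[\ell]\setminus E$. In all other cases it plays honestly.

The attack ends on a jackpot in two disjoint cases:

- No listed seed is a jackpot, and the honest seed is an unlisted jackpot.
- Exactly one listed seed is a jackpot, and the attack reaches it.

The list depends only on the reveals, which are independent of the oracle. The success probability is therefore at least $\delta(1-\delta)^q(1+\gamma_q(E))$, where
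$$\gamma_q(E)=\mathbb E\Big[\sum_{y\in L}\mathbf 1\{Y_{\operatorname{supp}(y)\cup\bar E}=y\}\Big]-\Pr[Y_{[\ell]}\in L]\le q .$$
As $q\to\infty$, the list increases to $\mathcal V_E$. Grouping its elements by support shows that $\gamma_q(E)$ converges to
$$\gamma_\infty(E)=\sum_{D\subseteq E}\Pr\big[\operatorname{supp}(Y_{D\cup\bar E})=D\big]-\Pr\big[\operatorname{supp}(Y_{[\ell]})\subseteq E\big].$$

*Counting.* Sum over all $E\subseteq[\ell]$. The map $(E,D)\mapsto(R,D)$ with $R=D\cup\bar E$ is a bijection from pairs with $D\subseteq E$ to pairs with $D\subseteq R$. By Lemma 16, the first terms sum to
$$\sum_R\sum_{D\subseteq R}\Pr[\operatorname{supp}(Y_R)=D]=2^\ell .$$
A nonempty set has at most $2^{\ell-1}$ supersets in $[\ell]$, so the subtracted terms sum to at most $2^{\ell-1}$. Thus
$$\sum_E\gamma_\infty(E)_+\ge2^{\ell-1}.$$

*Stake at most one half.* Use the attack when $\gamma_q(E)>0$, and play honestly otherwise. Apply Lemma 6 with $\gamma=(\gamma_q)_+$. Let $\delta\to0$ and then $q\to\infty$. Every assignment has probability at least $\alpha^\ell$, so
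$$I(F,s)\ge\mathbb E[\gamma_\infty(E)_+]\ge\alpha^\ell2^{\ell-1}.$$
Theorem 10(a) matches this bound.

*Stake above one half.* The adversary keeps each of its slots independently with probability $1/(2\alpha)$, and treats the others as honest. The kept set is uniform over subsets of $[\ell]$. Run the same strategy on it, and apply Lemma 6 with $\gamma$ equal to the average of $(\gamma_q)_+$ over this choice. The same limits give
$$I(F,s)\ge2^{-\ell}\sum_E\gamma_\infty(E)_+\ge\tfrac12 .\qquad∎$$

## C Proofs for Section 5 (Slashing Magnitudes)

**Proof of Theorem 13.** The *true walk* is the walk determined by all reveals, published or not.

*The cost of voiding.* For an internal node $v$, let $S_v$ be the sum of all its votes and put $c_v=(|S_v|+1)/2$. For a leaf put $n_v=c_v=1$. Let $D_v$ be the event that at least $c_v$ slots of $v$ are missed.

The majority at an internal node has $(n_v+|S_v|)/2$ votes, and $n_v$ is odd. The walk can therefore stop at $v$ only if $D_v$ occurs. Until it stops, it follows the true walk. Hence
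$$\mathbf 1\{\text{void}\}\le\sum_v\mathbf 1_{D_v}\mathbf 1\{v\text{ is on the true walk}\},\qquad \mathsf{Fine}\ge\kappa\sum_vc_v\mathbf 1_{D_v}.$$

Let $\pi_v$ be the probability that $v$ is on the true walk, given $O$ and the adversary's reveals. Whether $v$ is on the true walk depends only on the reveals of its proper ancestors, whose slots come later. The conditional probability is thus still $\pi_v$ when the slots of $v$ end, and by then $D_v$ is determined. It follows that
$$W\Pr[\text{void}]-\mathbb E[\mathsf{Fine}]\le\sum_v\mathbb E\big[(W\pi_v-\kappa c_v)_+\mid O\big].\tag{1}$$

The variable $c_v$ is independent of $(O,\pi_v)$. By the central binomial bound, it takes each positive integer value with probability at most $2/\sqrt{n_v}$. Also, $\sum_{c\ge1}(a-\kappa c)_+\le a^2/(2\kappa)$ for $a\ge0$. We obtain the voiding bound
$$\psi(O,W)=\min\Big\{W,\ \frac{W^2}{\kappa}\sum_v\frac{\mathbb E[\pi_v^2\mid O]}{\sqrt{n_v}}\Big\}.$$

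*Predicting the walk.* Now let $O$ be random. Call a vote *known* if all three of its slots are adversarial. Votes are known independently with probability $\alpha^3$. Given $O$ and the adversary's reveals, the other votes are independent uniform signs.

Let $\theta_u$ be the conditional mean of the majority sign at an internal node $u$. Expand majority in the Fourier basis of $\{\pm1\}^{n_u}$, with coefficients $\hat f(S)$. Conditioning retains exactly those sets $S$ that consist of known votes. Since $\hat f(\emptyset)=0$, Parseval's identity gives
$$\mathbb E[\theta_u^2]=\sum_S\hat f(S)^2\alpha^{3|S|}\le\alpha^3\le\tfrac18 .$$
The children of $u$ have probabilities $\pi_u(1\pm\theta_u)/2$, whose squares sum to $\pi_u^2(1+\theta_u^2)/2$. The variables $\theta_u$ and $\pi_u$ are independent. By induction, the sum of $\mathbb E[\pi_v^2]$ over the nodes at depth $j$ is at most $(9/16)^j$. Since $3^d>\ell/54$,
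$$\sum_v\frac{\mathbb E[\pi_v^2]}{\sqrt{n_v}}\le3^{-d/2}\sum_{j\ge0}\Big(\frac{9\sqrt3}{16}\Big)^j\le40\cdot3^{-d/2}\le\frac{300}{\sqrt\ell}.$$

*Choosing the fine.* Assume $\varepsilon\le1$, and set $g=1+\varepsilon$ and $\kappa=C/\sqrt\ell$. The reserve tail $T$ is independent of $O$. It is stochastically dominated by a variable $G$ with $\Pr[G\ge t]=\alpha^t$. Therefore
$$\mathbb E[\psi(O,g2^T)]\le\mathbb E\min\big\{2^{G+1},\ 1200\cdot4^G/C\big\}.\tag{2}$$
The right side does not depend on $\ell$. Since $\alpha<1/2$, we have $\mathbb E[2^G]<\infty$, so by dominated convergence it is at most $\varepsilon/2$ for large $C$. Since $m\ge\ell/2$, we also have $g(2\alpha)^m\le\varepsilon/2$ for large $\ell$. Lemma 8 now gives $I\le\varepsilon$. ∎

**Proof of Theorem 14.** Give each seed a fair *label* in $\{0,1\}$, independent of its assignment. Let $V$ be twice the label, paid regardless of misses. Put $\lambda=1/(4\sqrt\ell)$, so that each miss costs at most $2\lambda$. We compare two adversaries, one seeking each label.

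*Positions.* For a transcript prefix $z$, let $\mathcal Y(z)$ be the set of seeds that have positive probability given $z$, under some fixed choice of later misses. This set is countable. A *position* $w$ consists of a prefix $z$ and the labels of all seeds in $\mathcal Y(z')$, for all prefixes $z'$ of $z$, including $z$ itself. A position of length $\ell$ determines the label of the final seed.

Since $\mathcal Y(z\bot)\subseteq\mathcal Y(z)$, a miss leads to a position $w^\bot$ that is determined by $w$. A proposal leads to a random position $w^+$, obtained by appending a uniform reveal and drawing fair labels for the newly included seeds.

For $\beta\in\{0,1\}$, let $a_\beta(w)=\mathbf 1\{\text{final label}\ne\beta\}$ at length $\ell$. For shorter positions let
$$a_\beta(w)=\mathbb E\Big[a_\beta(w^+)-\alpha\big(a_\beta(w^+)-a_\beta(w^\bot)-\lambda\big)_+\Big].\tag{3}$$
These values lie in $[0,1]$.

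*The strategy.* At each of its slots, the adversary seeking $\beta$ computes $w^+$, and misses exactly when $a_\beta(w^+)>a_\beta(w^\bot)+\lambda$. It ignores its later slots and reveals, and the assignments returned by the oracle. Every epoch's assignment thus has law $\mathcal E$, and the ownership of the current slot is independent of $(w,w^+)$.

After a miss, the adversary discards the labels that were new in $w^+$. They belong to countably many seeds outside $\mathcal Y(z)$. By Fubini's theorem, as in Lemma 16, almost surely none of these seeds belongs to $\mathcal Y(z'')$ for a later prefix $z''$, whichever later slots are missed. Labels added later are therefore fresh.

By backward induction, $a_\beta(w)$ is this strategy's failure probability plus $\lambda$ times its expected number of misses. Let $w_0$ be the random initial position. The strategy for $\beta=1$ then earns at least $2(1-\mathbb E[a_1(w_0)])$ per epoch.

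As described, the strategy reads countably many labels. Each of its at most $\ell$ decisions can be approximated in probability by one that reads finitely many. Payoffs are bounded, so the same lower bound holds for $\mathsf{OPT}$.

*An invariant.* Let $c=\alpha/2$, $P=1+ca_0$ and $Q=1+ca_1$. We claim that, with $r$ slots remaining,
$$P(w)Q(w)\le(1+c)\,e^{c^2\lambda^2r}.\tag{4}$$
For $r=0$ this is an equality. Suppose that $PQ\le B$ at all positions one slot longer than $w$. Put $P^*=P(w^\bot)\ge1$ and $Q^*=B/P^*\ge Q(w^\bot)\ge1$. The ratios $u=P(w^+)/P^*$ and $v=Q(w^+)/Q^*$ satisfy $uv\le1$ and $u,v\le1+c$.

Let $\phi(u)=u-\alpha(u-1-c\lambda)_+$. Equation (3) gives
$$P(w)/P^*\le\mathbb E[\phi(u)],\qquad Q(w)/Q^*\le\mathbb E[\phi(v)].$$
We show that $\phi(u)+\phi(v)\le2+c^2\lambda^2$. This is clear if $u,v\le1$. Otherwise, by symmetry, let $u=1+t$ with $0<t\le c$. Then $v\le1/u\le1-t+t^2$, so
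$$\phi(u)+\phi(v)\le2+t^2-\alpha(t-c\lambda)_+ .$$
If $t\le c\lambda$, we are done. If $t>c\lambda$, then $t^2-c^2\lambda^2\le2c(t-c\lambda)=\alpha(t-c\lambda)$, which again gives the bound. The AM–GM inequality now yields
$$P(w)Q(w)\le B\big(1+c^2\lambda^2/2\big)^2\le Be^{c^2\lambda^2}.$$
This proves (4).

*The initial position.* By unpredictability, the honest seed almost surely lies outside the countable set labeled in $w_0$. Its label is thus fair given $w_0$. Since (3) implies $a_\beta(w)\le\mathbb E[a_\beta(w^+)]$, we have $a_\beta(w_0)\le1/2$ for both $\beta$.

Let $\Delta=1-a_0(w_0)-a_1(w_0)$. Using (4) with $\lambda^2\ell=1/16$ and $c\le1/2$,
$$\Big(1+\frac c2\Big)^2-c\Big(1+\frac c2\Big)\Delta\ \le\ P(w_0)Q(w_0)\ \le\ (1+c)e^{c^2/16}\ \le\ 1+c+\frac{c^2}{10}.$$
Hence $\Delta\ge0.15c/1.25\ge\alpha/20$. Flipping all labels exchanges $a_0$ and $a_1$, so $\mathbb E[a_1(w_0)]=(1-\mathbb E[\Delta])/2$. It follows that $\mathsf{OPT}\ge1+\mathbb E[\Delta]\ge1+\alpha/20$. ∎

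## D Proofs for Section 6 (Lookahead)

**Proof of Theorem 15.** Consider a fallback rule whose primary seed is one of $N$ candidates, each a tuple of $k$ reveals. A miss in any slot of the winning candidate voids the front. We first extend Lemma 8.

Call a child of a node $u$ *private* if its seed is either

- a candidate all of whose slots are adversarial at $u$, or
- one of the $2^m$ reserve transcripts, when the whole reserve is adversarial at $u$.

The expected number of private children is $\zeta=N\alpha^k+(2\alpha)^m$.

Let $\psi(u)$ be a voiding bound for $W=g2^T$ that holds conditional on the assignment and the adversary's reveals at $u$. Suppose that
$$1+\mathbb E[\psi]+g\zeta\le g.\tag{5}$$
Then $\zeta<1$, so private descendants form a subcritical branching process. We may therefore define
$$b(u)=\psi(u)+\sum_{u'\text{ private child of }u}U(u'),\qquad U(u)=V_u+b(u).$$
At a node whose subtree is unqueried, $U$ has mean $(1+\mathbb E[\psi])/(1-\zeta)\le g$.

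Let $u_n$ be the node of epoch $n$. Then $U(u_{n+1})$ is at most the sum of three terms:

1. the total of $U$ over the private children of $u_n$;
2. the value of $U$ at the primary child, if that child is not private;
3. the total of $U$ over the $2^T$ attainable reserve children, if the front is void and $T<m$.

The seeds in terms 2 and 3 contain an honest reveal, so almost surely their subtrees are unqueried until it is published. As in Lemma 8, term 2 has mean at most $g$, and term 3 minus the fine has mean at most $\mathbb E[\psi(u_n)]$. Hence
$$\mathbb E\big[V_{u_{n+1}}+b(u_{n+1})-\mathsf{Fine}\big]\le g+\mathbb E[b(u_n)].$$
These expectations are finite by induction, and $b\ge0$. Summing over $n$ gives $\mathsf{OPT}\le g$.

For the first claim, take one candidate with $k=\lceil\ell/2\rceil$, let $m=\lfloor\ell/2\rfloor$, and fine each front miss $2^\ell$. Then $\zeta=2^{-\Omega(\ell)}$. Put $g=1/(1-\zeta)$. For large $\ell$ we have $g2^T\le2^\ell$, so $\psi=0$ is a voiding bound and (5) holds.

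For the second claim, give each tournament leaf $k=2d$ slots. This adds at most $2d\cdot2^d\le3^{d+1}\le\ell/6$ slots, so $m\ge\ell/3$. Thus $\zeta\le2^{-d}+(2\alpha)^{\ell/3}$, which tends to $0$. The proof of (1) is unchanged if we also condition on the adversary's reveals. Let $\psi(u)$ be the minimum of $W$ and the resulting conditional bound. Its mean still satisfies (2). Hence (5) holds with $g=1+\varepsilon$ and the same constant $C$, for all sufficiently large $\ell$. ∎
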